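\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nb}{\bar n}
\DeclareMathOperator{\rcu}{rcu}
\DeclareMathOperator{\negl}{negl}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Incremental Redundancy With Two or More Optimal Decoding Times: A Converse Tight to $o(1)$ Channel Uses for the BI-AWGN Channel at Polynomially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable-length stop-feedback (VLSF) code with $m$ decoding times models incremental redundancy with $m$ ACK/NACK opportunities. The decoding times are often chosen by optimizing a random-coding bound, with no guarantee on the distance to the best code. This paper determines the minimum average blocklength over all VLSF codes with $M$ messages and at most $m$ decoding times, up to an additive term that vanishes as $M\to\infty$, uniformly over $2\le m\le\infty$. The result holds for the binary-input additive white Gaussian noise channel, and for every binary-input symmetric channel whose log-likelihood ratio has all exponential moments and whose information density satisfies Cram\'er's condition. The error probability $\epsilon$ must be $o(1/\ln M)$ and at least a fixed negative power of $\ln M$. The minimum is attained, up to the vanishing term, by random codes with one threshold per decoding time and maximum-likelihood decoding at the last time. For a few decoding times the thresholds are explicit, and the limit is the value of an integer program that involves only single-time marginals. For the binary symmetric channel, the bounds match up to a constant factor in $M$. For all these channels and error probabilities, the average blocklength $C^{-1}\ln(M/\epsilon)+O(1)$, where $C$ is the capacity, is achievable if and only if $m$ is at least of order $\sqrt{\ln M}$.
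\end{abstract}

\section{Introduction}

In hybrid automatic repeat request, the transmitter sends a codeword in installments and the receiver answers each one with an ACK or a NACK. Feedback is costly, so the number of installments is small. The corresponding information-theoretic object is a variable-length stop-feedback (VLSF) code with $m$ decoding times $n_1<\dots<n_m$. Its fundamental limit is the least average blocklength $l^*(M,m,\epsilon)$ at which $M$ messages can be sent with error probability $\epsilon$.

Forney \cite{Forney} analyzed stop feedback through error exponents. Polyanskiy \emph{et al.} \cite{PPV11} showed that stop feedback after every symbol eliminates the dispersion term. For finite $m$, Vakilinia \emph{et al.} \cite{Vakilinia} introduced sequential differential optimization of the decoding times, and Yavas \emph{et al.} \cite{Yavas21,Yavas24} derived achievability bounds whose second-order term contains a nested logarithm. Yang \emph{et al.} \cite{Yang}, whose work is our starting point, turned the bound of \cite{Yavas21} into an integer program over $n_1^m$ and a single threshold. They found numerically that $m=16$ comes close to the bound of \cite{PPV11} at short blocklengths. Other stopping rules and optimization methods appear in \cite{Williamson,Papoutsidakis,Sun}.

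The comparison in \cite{Yang} is between two achievability bounds, so it does not say how much a better code could gain. The available converses do not settle this either. They include a bound based on sequential hypothesis testing \cite[Th. 9]{Yavas24} and bounds for noisy stop feedback \cite{Ostman}. Yavas \cite{Yavas26} recently determined the logarithmic term under full feedback for discrete memoryless channels with finite divergences, and noted that a logarithmic gap remains for stop feedback even when $m=\infty$. For finite $m\ge2$ and the channels considered here, we know of no published converse that comes within a bounded number of channel uses of an achievability bound.

In this paper, we show that a modified form of the integer program of \cite{Yang} gives the fundamental limit itself. Let $N=(\ln M)/C$, and assume $N^{-K}\le\epsilon=o(1/N)$ for a fixed $K$. This lies inside the error regime studied in \cite{Yang}, in which stopping at time zero does not help. For the binary-input additive white Gaussian noise (BI-AWGN) channel, and for the other symmetric channels satisfying the moment and Cram\'er conditions of Section~\ref{sec:prelim}, the value of the program differs from $l^*(M,m,\epsilon)$ by $o(1)$ channel uses, uniformly over $2\le m\le\infty$ (Theorem~\ref{th:main}). For fixed $m$, the excess $l^*-N$ is at least of order $\sqrt N$, so the theorem accounts for every term from that order down to and including the constant. When $m\le\sqrt N/\ln^7N$, it suffices to optimize over the decoding times and one scalar (Theorem~\ref{th:few}). For the binary symmetric channel (BSC), we obtain a weaker form of Theorem~\ref{th:main} that loses a constant factor in $M$. In both cases, coming within $O(1)$ channel uses of the bound of \cite{PPV11} takes on the order of $\sqrt N$ decoding times (Corollary~\ref{cor:m}).

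The difficulty in the converse is the following. A receiver can safely stop when one likelihood dominates the sum of all the others \cite{Forney}. A structured code might make that sum unusually small at exactly the $m$ times that matter, and a change by a constant factor would already be visible at our precision. We exclude this in two steps. First, replacing a few randomly placed outputs by pure noise hardly increases the error probability, and it decouples the competing likelihoods from the fine fluctuations of the true one. Second, an inequality for bit-flipping operators shows that, at each single decoding time, the competing likelihoods are on average no smaller than those of a random code. These steps reduce an arbitrary code to a one-sided optimal stopping problem. Comparison with such problems is a classical route to $o(1)$ optimality in sequential testing \cite{Lorden}.

Section~\ref{sec:prelim} gives the definitions and the known results that we use. Section~\ref{sec:program} states the integer program and the main theorems. Section~\ref{sec:reduction} derives them from a comparison with an optimal stopping problem, which is proved in Section~\ref{sec:converse}. Section~\ref{sec:conclusion} lists what remains open. Two lemmas are proved in the appendices.

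\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Information is measured in nats. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\E[X;\mathcal A]$ for $\E[X\ind_{\mathcal A}]$. The letters $c,c'$ denote positive constants. For a channel of capacity $C$, set
\[
\mu=\ln M,\qquad N=\mu/C,\qquad \Lambda=\ln^2N,\qquad n_\pm=\lceil N\pm\sqrt N\Lambda\rceil .
\]
All asymptotic statements refer to $M\to\infty$ and are uniform in the code, in $m$, and in the decoding times. A quantity is \emph{negligible}, written $\negl$, if it is $O(N^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. For finite measures, $\alpha\lesssim\alpha'$ means that $(\alpha-\alpha')^+$ has negligible mass.

\subsection{Binary-Input Symmetric Channels and Information Density}
The channel maps $X\in\{0,1\}$ to $Y=(L,X\oplus E)$. The pair $(L,E)$, called the \emph{noise}, is independent of $X$ and i.i.d. over time. The \emph{reliability} $L$ is nonnegative, and $\Prob[E=1|L]=p(L)\triangleq1/(1+e^L)$. We always assume
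\begin{equation}\label{eq:moments}
\Prob[L>0]>0,\qquad \E[e^{kL}]<\infty\quad\text{for all }k .
\end{equation}
Let $\Q$ be the law of the output sequence under i.i.d. uniform inputs. The information density is $\iota=\ln(2\Prob[E|L])\in[-L,\ln2]$. It satisfies $\E[\iota]=C$ and $\E[e^{-\iota}|L]=1$.

We treat two cases, distinguished by a constant $\eta$.
\begin{itemize}
\item A \emph{smooth} channel satisfies Cram\'er's condition $\limsup_{|u|\to\infty}|\E[e^{\mathrm iu\iota}]|<1$, and we set $\eta=0$. The BI-AWGN channel is smooth, since $L$ is the absolute value of a Gaussian variable and $\iota$ has a density.
\item For the BSC$(p)$ with $0<p<1/2$, we set $\eta=L=\ln\frac{1-p}p$.
\end{itemize}

Let $S_n^w$ be the information density of the first $n$ symbols of codeword $w$. Thus $e^{S_n^w}$ is the density of $Y^n$ with respect to $\Q$ when $w$ is sent. For the transmitted message $W$, the sum $S_n=S_n^W=\sum_{k\le n}\iota_k$ is a random walk determined by the noise. Define
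\[
F_n(s)=\Prob[S_n\le s|L^n],\qquad A_n=\E[S_n|L^n],\qquad \sigma^2=N\,\E[\Var(\iota|L)],
\]
and
\begin{equation}\label{eq:a}
a_n=\Phi\Big(\frac{\mu-A_n}\sigma\Big)+N^{-1/4}.
\end{equation}
The receiver knows $F_n$, $A_n$ and $a_n$. The increments of $A_n$ lie in $[0,\ln2]$, so $a_n$ is nonincreasing.

By \eqref{eq:moments}, a centered sum of $r$ copies of $\iota$, divided by $\sqrt r$, has exponential moments of every order that are bounded uniformly in $r$. Hence, w.o.p.,
\begin{equation}\label{eq:conc}
|S_{n+r}-S_n-Cr|\le\sqrt r\ln N\quad\text{whenever }n+r\le2N,\qquad\max_{k\le2N}L_k\le\ln N .
\end{equation}
We use the same estimate for $A_n$, for conditional variances, and for sums over index sets chosen independently of the noise.

\subsection{VLSF Codes With Finite Decoding Times}
\begin{definition}
A VLSF code with $M$ messages and decoding times $0\le n_1<\dots<n_m$ consists of common randomness $U$, channel inputs $X_n=f_n(U,W)$ for an equiprobable message $W$, a stopping time $\tau\in\{n_1,\dots,n_m\}$ of the filtration generated by $(U,Y^n)$, and an estimate $\hat W$ computed from $(U,Y^\tau)$. Its error probability is $P_e=\Prob[\hat W\ne W]$. The infimum of $\E[\tau]$ over codes with at most $m$ decoding times and $P_e\le\epsilon$ is $l^*(M,m,\epsilon)$. For $m=\infty$ every time is allowed, and we put $n_m=\infty$.
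\end{definition}

\subsection{Previous Results}
The random code of \cite[Th. 3]{PPV11} with threshold $\gamma$ has $P_e\le Me^{-\gamma}$ and stops no later than $\psi=\min\{n:S_n\ge\gamma\}$. By Wald's identity,
\begin{equation}\label{eq:ppv}
l^*(M,\infty,\epsilon)\le\frac{\ln(M/\epsilon)+\ln2}C .
\end{equation}
This is the benchmark used in \cite{Yang}. Maximum-likelihood (ML) decoding of a random code at time $n$ errs with probability at most the random-coding union bound \cite[Th. 16]{PPV10},
\[
\rcu(n)=\E\big[\min\{1,M\,\Prob[\bar S_n\ge S_n|L^n,S_n]\}\big],
\]
where $\bar S_n$ is the information density of an independent uniform codeword. Note that $\rcu(n_+)\le\Prob[S_{n_+}\le\mu+\Lambda]+e^{-\Lambda}$ is negligible.

Since decoding regions are disjoint, a change of measure to $\Q$, as in \cite{VerduHan}, shows that every code satisfies
\begin{equation}\label{eq:vh}
\Prob[\hat W=W,\tau\le n,S_n\le\gamma]\le\E[e^{\gamma-\mu}],\qquad
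\Prob[\hat W=W,S_\tau\le s]\le e^{s-\mu},
\end{equation}
for every function $\gamma$ of $L^n$ and every constant $s$.

We also use the Berry--Esseen theorem and the Bernstein and moment inequalities for independent summands \cite{Petrov}. Finally, for a smooth channel, the distribution function of the standardized sum $S_n$ has the Edgeworth expansion $\Phi(x)+n^{-1/2}p_1(x)\phi(x)+O(1/n)$, uniformly in $x$, where $p_1$ is a fixed polynomial \cite[Ch. VI]{Petrov}.

\section{An Integer Program and Its Optimality}\label{sec:program}

Fix decoding times $n_1^m$ and, for each $i<m$, a threshold $\gamma_i\in[-\infty,\infty]$ that may depend on $L^{n_i}$. The associated \emph{threshold rule} $\rho$ is the first $n_i$ with $S_{n_i}\ge\gamma_i$, or $n_m$ if there is none. The following bound refines the random-coding arguments of \cite{PPV11,Yavas21}.

\begin{theorem}\label{th:ach}
For every threshold rule $\rho$, there is a VLSF code with the same decoding times such that $\E[\tau]\le\E[\rho]$ and
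\begin{equation}\label{eq:ach}
P_e\le M\,\E\big[e^{-S_\rho}F_\rho(S_\rho);\rho<n_m\big]+\rcu(n_m).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Draw the codewords i.i.d. uniformly. Stop at the first $n_i$ at which some codeword reaches $\gamma_i$, or else at $n_m$, and output an ML codeword. Then $\tau\le\rho$, and errors at $n_m$ have probability at most $\rcu(n_m)$.

An error at $n_i<n_m$ requires a wrong codeword that first reaches its threshold at $n_i$ and has $\bar S_{n_i}\ge S_{n_i}$. Given the reliabilities, the two walks are independent, so the latter event has conditional probability $F_{n_i}(\bar S_{n_i})$. A change of measure bounds the contribution of each wrong codeword by $\E[e^{-S_{n_i}}F_{n_i}(S_{n_i});\rho=n_i]$. Sum over $i$ and over the wrong codewords.
\end{IEEEproof}

Let $l^\circ(M,m,\epsilon)$ be the value of the program
\begin{equation}\label{eq:program}
\begin{split}
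\inf\quad&\E[\rho]\\
\text{s.t.}\quad&M\,\E\big[e^{-S_\rho}F_\rho(S_\rho);\rho<n_m\big]+\rcu(n_m)\le\epsilon .
\end{split}
\end{equation}
The infimum is over thresholds and over finite sets of at most $m$ integer decoding times, with $n_m$ denoting the last one. The common randomness may select the thresholds from finitely many choices, in which case the objective and the constraint are averaged. The program is defined for real $M$ as well.

Our results concern the regime
\begin{equation}\label{eq:regime}
N^{-K}\le\epsilon=o(1/N),\qquad K>1\text{ fixed}.
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:regime}. For every smooth channel, uniformly over $2\le m\le\infty$,
\[
l^*(M,m,\epsilon)=l^\circ(M,m,\epsilon)+o(1).
\]
For the BSC$(p)$, uniformly over the same range,
\[
l^\circ\big(\tfrac p{1-p}M,m,\epsilon\big)-o(1)\le l^*(M,m,\epsilon)\le l^\circ(M,m,\epsilon).
\]
\end{theorem}

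For a few decoding times the program simplifies. For $\lambda\in(0,\infty]$, put
\begin{equation}\label{eq:gamma}
\gamma_i=\ln\frac{\lambda M a_{n_i}}{n_{i+1}-n_i},
\end{equation}
and let $l^{\rm mar}(M,m,\epsilon)$ be the value of
\begin{equation}\label{eq:marginal}
\begin{split}
\inf_{n_1^m,\lambda}\quad&n_m+\sum_{i<m}(n_i-n_{i+1})\,\Prob[S_{n_i}\ge\gamma_i]\\
\text{s.t.}\quad&M\sum_{i<m}\E\big[e^{-S_{n_i}}F_{n_i}(S_{n_i});S_{n_i}\ge\gamma_i\big]+\rcu(n_m)\le\epsilon .
\end{split}
\end{equation}
As before, fewer than $m$ times may be used, and the common randomness may select $\lambda$. The objective and the constraint dominate those of \eqref{eq:program}, so $l^*\le l^\circ\le l^{\rm mar}$ for every $M$.

\begin{theorem}\label{th:few}
Assume \eqref{eq:regime}. For every smooth channel, uniformly over $2\le m\le\sqrt N/\ln^7N$,
\[
l^*(M,m,\epsilon)=l^{\rm mar}(M,m,\epsilon)+o(1).
\]
\end{theorem}

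The objective in \eqref{eq:marginal} has the same form as the one minimized in \cite{Yang}. What changes is the error constraint and the thresholds. By \eqref{eq:gamma}, the receiver should accept more readily when the next decoding time is far away, and when the reliabilities indicate that the true codeword ought to be visible already.

\begin{corollary}\label{cor:m}
Assume \eqref{eq:regime}. For a smooth channel or the BSC, there are $c,c'>0$ such that
\[
c\frac{\sqrt N}m-O(1)\le l^*(M,m,\epsilon)-\frac{\ln(M/\epsilon)}C\le c'\frac{\sqrt N}m+O(1).
\]
The lower bound holds for all $m\ge2$, and the upper bound for $m\ge\ln^3N$. In particular, the right side of \eqref{eq:ppv} is achievable to within $O(1)$ if and only if $m$ is at least of order $\sqrt N$.
\end{corollary}

\section{Reduction to an Optimal Stopping Problem}\label{sec:reduction}

Apply Theorem~\ref{th:ach} with $n_1=\lceil N+\sqrt N(\ln N)^{1/4}\rceil$, $\gamma_1=\mu+\Lambda$ and $n_2=n_+$. The error bound is negligible, and the Berry--Esseen theorem gives $\Prob[S_{n_1}<\gamma_1]=o(1/\Lambda)$. Hence, for all $m\ge2$,
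\begin{equation}\label{eq:crude}
l^*(M,m,\epsilon)\le N+O\big(\sqrt N(\ln N)^{1/4}\big).
\end{equation}

From now on, fix a code with at most $m$ decoding times, $P_e\le\epsilon$, and $\E[\tau]\le l^*+1/N$. We first adjust its last decoding time. For a constant integer $h$, set $\nb=\min\{n_m+h,n_+\}$, and replace $\tau$ by $\nb$ whenever $\tau\ge\min\{n_m,\nb\}$. The new $\tau$ takes values in a set $\T$ of at most $m$ times, the last of which is $\nb$. Define
\[
p_f=\Prob\big[\hat W\ne W,\ \tau<\nb,\ S_{\nb}\ge\mu+\sqrt N/2\big].
\]
This is the probability of a false ACK on a noise sequence that is good at time $\nb$.

\begin{lemma}\label{lem:last}
If $h$ is a sufficiently large constant, then the following hold.
\begin{itemize}
\item[(a)] $\nb\ge N+c\sqrt{N\ln N}$, $\ \Prob[S_{\nb}<\mu+\sqrt N]\le N^{-0.4}$, and $\Prob[S_{\nb}\le\mu-2\Lambda]\le3\epsilon$.
\item[(b)] The adjustment increases $\E[\tau]$ by $o(1)$.
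\item[(c)] $p_f+\rcu(\nb)\le\epsilon+\negl$ and $\rcu(\nb)\le(1-1/N)\epsilon$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:last}.
\end{IEEEproof}

Let $\pi_n=Ma_ne^{-S_n}$ for $n<\nb$, and let $\pi_{\nb}=0$. This is a nonnegative supermartingale. Define
\begin{equation}\label{eq:Psi}
\Psi(\lambda)=\min_\rho\E[\rho+\lambda\pi_\rho],
\end{equation}
where $\rho$ ranges over the $\T$-valued stopping times of the noise. Independent randomization does not lower the minimum. The code enters \eqref{eq:Psi} only through $\T$. The core of the converse is the following comparison.

\begin{theorem}\label{th:core}
For a smooth channel or the BSC, under \eqref{eq:regime}, the adjusted code satisfies
\[
\Psi(\lambda e^{-\eta})\le\E[\tau]+\lambda p_f+o(1),
\]
uniformly over $1\le\lambda\le N^{K+5}$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:converse}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
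The upper bounds follow from Theorem~\ref{th:ach}. For the lower bounds, we first show that \eqref{eq:Psi} is attained by a threshold rule. Fix $L^{n_i}$ and regard the costs at time $n_i$ as functions of $x=e^{-S_{n_i}}$. The cost of stopping is affine in $x$. By backward induction, the optimal cost of continuing is concave in $x$, and it is the larger of the two at $x=0$. The stopping set is therefore an interval containing $0$, as claimed. This rule also satisfies $\lambda\pi_\rho\le\nb$, since waiting until $\nb$ is always possible.

Next, w.o.p. $F_n(\mu+\Lambda)\le a_n$ for all $n\le\nb$. For $n\ge n_-$ this follows from the Berry--Esseen theorem given $L^n$, and for $n<n_-$ we have $a_n\ge1$ w.o.p. Values $S_\rho>\mu+\Lambda$ contribute at most $e^{-\Lambda}$ to \eqref{eq:ach}. On $\{\rho<\nb\}$, the quantity $Me^{-S_\rho}\le N^{1/4}\pi_\rho$ is polynomially bounded for the values of $\lambda$ in question. Hence
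\begin{equation}\label{eq:proxy}
M\,\E[e^{-S_\rho}F_\rho(S_\rho);\rho<\nb]\le\E[\pi_\rho]+\negl .
\end{equation}

To each threshold rule on $\T$, associate the pair $(l,q)$, where $l=\E[\rho]$ and $q$ is $e^{-\eta}$ times the left side of \eqref{eq:proxy}. By Theorem~\ref{th:core}, for each $\lambda\in[1,N^{K+5}]$ some pair satisfies
\[
l+\lambda(q-p_f)\le\E[\tau]+o(1).
\]
By the minimax theorem, a single convex combination of pairs satisfies this for all these $\lambda$. The choice $\lambda=1$ gives $l\le\E[\tau]+o(1)$, and $\lambda=N^{K+5}$ gives $q\le p_f+2N^{-K-4}$.

Finally, with probability $N^{-2}$ use the rule $\rho=\nb$ instead. This adds $O(1/N)$ to $l$. Since $\rcu$ is nondecreasing in $M$, Lemma~\ref{lem:last}(c) bounds the left side of the constraint in \eqref{eq:program}, for $Me^{-\eta}$ messages, by
\[
(1-N^{-2})(\epsilon+3N^{-K-4})+N^{-2}(1-1/N)\epsilon\le\epsilon .
\]
With Lemma~\ref{lem:last}(b), we obtain $l^\circ(Me^{-\eta},m,\epsilon)\le l^*(M,m,\epsilon)+o(1)$.
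\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:few}]
Write $\T=\{n_1,\dots,n_m\}$, decreasing $m$ if necessary, and let $\Delta_i=n_{i+1}-n_i$. Under \eqref{eq:gamma}, $S_{n_i}\ge\gamma_i$ is equivalent to $\lambda\pi_{n_i}\le\Delta_i$. As in \eqref{eq:proxy}, the objective of \eqref{eq:marginal} plus $\lambda$ times the first term of its constraint is at most
\begin{equation}\label{eq:sum}
n_1+\sum_{i<m}\E[\min\{\Delta_i,\lambda\pi_{n_i}\}]+\negl .
\end{equation}
It suffices to bound \eqref{eq:sum} by $\Psi(\lambda)+o(1)$, because the last two paragraphs of the preceding proof then apply to this family of thresholds.

Let $\rho=n_I$ attain $\Psi(\lambda)$. Let $I'$ be the first index $i\ge I$ with $\Delta_i>\Lambda^2$, or $m$ if there is none. The terms with $i<I$, together with $n_1$, add up to at most $\rho$. The term $i=I'$ has mean at most $\lambda\E[\pi_{n_{I'}}]\le\lambda\E[\pi_\rho]$, by optional stopping.

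If $\rho<\nb$, then $S_\rho\ge\mu-2\ln N$. By \eqref{eq:conc}, w.o.p. $S_n\ge\mu-O(\Lambda)$ for $n\ge\rho$, and $S_n\ge\mu+\Lambda$ for $n\ge\rho+\Lambda^2$. The terms with $i>I'$ are therefore negligible. A term with $I\le i<I'$ is at most $\Lambda^2$, and it is negligible unless $|S_{n_i}-\mu|=O(\Lambda)$. That event has probability $O(\Lambda/\sqrt N)$, so these terms contribute $O(m\Lambda^3/\sqrt N)=o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:m}]
Take $\lambda=1/\epsilon$, let $\rho$ attain $\Psi(\lambda e^{-\eta})$, and put $\Upsilon=S_\rho-\ln(M/\epsilon)$. Theorem~\ref{th:core} and Wald's identity give
\[
\E\big[\Upsilon+Ce^{-\eta}a_\rho e^{-\Upsilon}\ind_{\{\rho<\nb\}}\big]\le Cl^*-\ln(M/\epsilon)+O(1).
\]
On $\{\Upsilon<0,\rho<\nb\}$, the integrand is at least $|\Upsilon|-2|\ln a_\rho|-O(1)$. On that event, $|\ln a_\rho|=O(1+\max_{n\le\nb}(S_n-A_n)^2/\sigma^2)$, and the right side has bounded mean by Doob's inequality. Lemma~\ref{lem:last}(a) and \eqref{eq:conc} give $\E[\Upsilon^-;\rho=\nb]=o(1)$. Thus
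\[
\E|\Upsilon|\le Cl^*-\ln(M/\epsilon)+O(1).
\]
The Berry--Esseen theorem at each decoding time gives $\Prob[|\Upsilon|\le s]=O(m(1+s)/\sqrt N)$. Hence $\E|\Upsilon|\ge c\sqrt N/m-O(1)$, which proves the lower bound.

For the upper bound, use the code behind \eqref{eq:ppv} with threshold $\ln(2M/\epsilon)$. Truncate it at $n_+$ and postpone each decision to the next permitted time. Put $d=8\sqrt N/m$. Within $[n_-,n_+]$, permit times at spacing $\max\{1,\lceil dr^2\rceil\}$ in the band $(r-1)\sqrt N\le|n-N|\le r\sqrt N$, for $r\ge1$, including the endpoints. This uses at most $4\sqrt N/d+O(\Lambda)\le m$ times. By the fourth-moment maximal inequality, $\psi$ lies in band $r$ with probability $O(r^{-4})$. The mean postponement is therefore $O(d+1)$.
\end{IEEEproof}

\section{Proof of the Comparison Theorem}\label{sec:converse}

We prove Theorem~\ref{th:core} for each value of $U$, with an extra term $\nb P_e$ on the right side. Averaging over $U$ then gives the theorem, because $\nb\epsilon=o(1)$. The code is thus deterministic in this section, and the only properties of $\T$ that we use are $\nb\le n_+$ and Lemma~\ref{lem:last}(a). Fix the scales
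\[
J=\lfloor N^{0.4}\rfloor,\qquad j_0=\lfloor N^{0.05}\rfloor,\qquad b=\lfloor N^{0.03}\rfloor,\qquad \beta=\frac{Cb}{\lfloor N^{0.02}\rfloor},\qquad\delta=N^{-0.001}.
\]

Let $\G=\{S_{\nb}\ge\mu+\sqrt N\}$. For $n\le\nb$, define
\[
R_n=\sum_wR_n^w,\qquad R_n^w=\frac1M\,\E_\Q\Big[e^{S^w_{\nb}}\ind_{\{S^w_{\nb}\ge\mu+\sqrt N\}}\,\Big|\,Y^n\Big],
\]
and put $R_n=R_{\nb}$ for $n>\nb$. Each $R^w_n$ is a $\Q$-martingale with $R_n^w\le e^{S_n^w-\mu}$. The sum $R_n$ is the density of $\Prob[Y^n\in\cdot\,,\G]$ with respect to $\Q$. We work with the truncated version
\[
Z_n=\min\{R_n,N\}+e^{-\Lambda}.
\]

\subsection{Replacing a Few Outputs by Noise}
Draw $j$ uniformly from $\{J,\dots,2J\}$, and then a uniform $j$-subset $\J$ of $\{1,\dots,\lfloor N/2\rfloor\}$. Form $\tilde Y$ from $Y$ by replacing the outputs in $\J$ with independent samples from $\Q$. A tilde marks a quantity computed from $\tilde Y$ and the transmitted codeword. Let $-C'<0$ be the mean information density of a replaced output.

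\begin{lemma}\label{lem:hide}
Given $j$, the law of the noise of $\tilde Y$ is $\lesssim(1+\delta)$ times the law of the noise of $Y$.
\end{lemma}
\begin{IEEEproof}
The likelihood ratio is the average over $\J$ of $\prod_{k\in\J}e^{-\tilde\iota_k}$. By Maclaurin's inequality, it is at most the $j$th power of the empirical mean of $e^{-\tilde\iota_k}$ over $k\le N/2$. Given $\J$, these terms are independent, have bounded moments of every order, and have mean one outside $\J$. The empirical mean is therefore at most $1+N^{-0.45}$ w.o.p. Finally, $(1+N^{-0.45})^{2J}\le1+\delta$.
\end{IEEEproof}

Let $\J_0$ consist of the $j_0$ smallest elements of $\J$, and define
\[
D=\sum_{k\in\J_0}(\iota_k-C),\qquad S_n'=S_n-D-\mu\quad(n\ge N/2).
\]
Let $\mathcal H$ be the $\sigma$-field generated by $W$, $\J$, $\tilde Y$, and the true noise outside $\J_0$. Both $S'_n$ and $\tilde Z_n$ are $\mathcal H$-measurable, whereas $D$ is independent of $\mathcal H$.

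We next locate the time at which $S_n$ crosses $\mu$. Throughout, $r$ ranges over the multiples of $b$ in $[n_-,n_+]$. Let $t$ be the first $r$ with $S_r'\ge-3Cb$, or the last $r$ if there is none. By \eqref{eq:conc}, w.o.p. $|D|=o(b)$ and
\begin{equation}\label{eq:window}
\begin{aligned}
&-3Cb\le S'_t\le-2Cb+\sqrt b\ln N,\\
&S_n\le\mu-Cb\ \text{ for }n\le t,\qquad S_n\ge\mu+Cb\ \text{ for }t+6b\le n\le2N,\\
&|\tilde S_n-\mu+(C+C')j|\le\sqrt J\Lambda\ \text{ for }t\le n\le t+6b .
\end{aligned}
\end{equation}

Let $\nxt(n)$ be the first element of $\T$ that is at least $\min\{n,\nb\}$, and set $\Omega_r=\nxt(r+6b)-\nxt(r)+1$. The Berry--Esseen theorem gives $\Prob[t=r]=O(b/\sqrt N)$. By telescoping,
\begin{equation}\label{eq:Omega}
\sum_r\Omega_r=O(\sqrt N\Lambda),\qquad\E[\Omega_t]=O(b\Lambda).
\end{equation}
Put $r^*=r$ if $\Omega_r\le N^{0.1}$. Otherwise, let $r^*$ be the last decoding time before $r+6b$; in this case $r\le r^*<\nb$. Then $t^*$ is a stopping time of the filtration $\mathcal F_n$ generated by $W$, $\J$, the replacement samples, and $Y^n$.

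Finally, define the deterministic function
\[
H_n(s)=\min_\rho\E\big[\rho+e^{-s-(S_\rho-S_n)}\ind_{\{\rho<\nb\}}\big],
\]
where $\rho\ge\min\{n,\nb\}$ ranges over the $\T$-valued stopping times of the noise after time $n$. It is continuous, nonincreasing, and at most $\nb$.

\subsection{Freezing the Competing Likelihoods}
The next lemma bounds the cost of the code from below by a stopping problem in which the competing likelihoods are frozen at time $t^*$.

\begin{lemma}\label{lem:freeze}
Let $z_r=\ln(\lambda\tilde Z_{r^*})-3\delta$. Then
\[
\E\big[H_{t^*}(S_{t^*}-\mu-z_t)\big]\le\E[\tau]+\lambda p_f+\nb P_e+o(1).
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau'=\max\{\tau,t^*\}$, and let $\mathcal K$ be the event
\[
t<\tau<\min\{t+6b,\nb\},\qquad\hat W=W,\qquad\tilde S_{\tau'}\le\mu-\Lambda,\qquad\tilde Z_{\tau'}\ge(1-\delta)\tilde Z_{t^*}.
\]
On $\mathcal K$, set $\rho=\tau'$. Off $\mathcal K$, set $\rho=\nxt(t+6b)$ if $S_{\nxt(t+6b)}\ge\mu+Cb$, and $\rho=\nb$ otherwise. This is a $\T$-valued stopping time of $\mathcal F_n$ with $\rho\ge\min\{t^*,\nb\}$. Condition on $\mathcal F_{t^*}$ and use the definition of $H$. The exponential term is negligible off $\mathcal K$, so
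\begin{equation}\label{eq:freeze}
\E\big[H_{t^*}(S_{t^*}-\mu-z_t)\big]\le\E[\rho]+\frac{\lambda e^{-3\delta}}{1-\delta}\,M\,\E[e^{-S_\rho}\tilde Z_\rho;\mathcal K]+\negl .
\end{equation}

\textit{1) The error term.} On $\mathcal K$, we have $\tilde Z_\rho\le\sum_{w'\ne W}\tilde R^{w'}_\rho+2e^{-\Lambda}$. For each value $w$ of $W$, change the law of $Y$ to $\Q$, which removes the factor $e^{-S_\rho}$. Under $\Q$, each $\tilde R_n^{w'}$ is an $\mathcal F_n$-martingale for $n\ge N/2$, so we may replace its index $\rho$ by $\nb$. Enlarging the event then gives
\[
M\,\E[e^{-S_\rho}\tilde Z_\rho;\mathcal K]\le\sum_{w'}\E_\Q\big[\tilde R^{w'}_{\nb};\ \hat W(Y)\ne w',\ \tau(Y)<\nb\big]+2e^{-\Lambda}.
\]
Under $\Q$, the pair $(Y,\tilde Y)$ is exchangeable. After the two are exchanged, the sum equals
\[
\Prob[\G,\ \hat W(\tilde Y)\ne W,\ \tau(\tilde Y)<\nb].
\]
On $\G$ we have $\tilde S_{\nb}\ge\mu+\sqrt N/2$ w.o.p. By Lemma~\ref{lem:hide}, the last probability is at most $(1+\delta)p_f+\negl$. The second term of \eqref{eq:freeze} is thus at most $\lambda p_f+\negl$.

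\textit{2) The time term.} Call $r$ \emph{unstable} for an output sequence if $Z_n<(1-\delta)Z_r$ for some $n\in(r,r+6b)$. We claim that w.o.p.
\begin{equation}\label{eq:time}
\rho\le\tau+\nb\ind_{\{\hat W\ne W\}}+6b\,\ind_{\{\Omega_t>N^{0.1}\}}+N^{0.1}\ind_{\{t\text{ is unstable for }\tilde Y\}}.
\end{equation}
If $\tau\ge\min\{t+6b,\nb\}$, then $\rho\le\tau$ by \eqref{eq:window}. A correct decision with $\tau\le t$ and $\tau<\nb$ has negligible probability, by \eqref{eq:vh} and \eqref{eq:window}. On $\mathcal K$, we have $\rho=\tau$ unless $\Omega_t>N^{0.1}$, and then $\rho\le\tau+6b$. For any other correct decision, \eqref{eq:window} shows that only the last condition of $\mathcal K$ can fail. This forces $\tau>t^*$, and hence $\Omega_t\le N^{0.1}$ and $t^*=t$. Then $t$ is unstable and $\rho-\tau\le\Omega_t$. This proves \eqref{eq:time}.

By \eqref{eq:Omega}, the third term of \eqref{eq:time} has mean $O(b^2\Lambda N^{-0.1})=o(1)$. It remains to treat the fourth.

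\textit{3) Unstable times are rare.} Fix $\alpha>0$. Let $u_i$ and $v_i$ be the times at which the $i$th downcrossing of $[(1-\delta/2)\alpha,\alpha]$ by $R_n$ begins and ends. Since $R_n$ is the density of $\Prob[\,\cdot\,,\G]$,
\[
\Prob[\G,v_i<\infty]\le(1-\tfrac\delta2)\,\alpha\,\Q[u_i<\infty]\le(1-\tfrac\delta2)\,\Prob[\G,u_i<\infty].
\]
As $u_{i+1}>v_i$, the expected number of downcrossings on $\G$ is at most $2/\delta$.

If $r$ is unstable, then $[r,r+6b)$ contains such a downcrossing for one of the $O(\Lambda/\delta)$ levels $\alpha=N(1-\delta/2)^i\ge e^{-2\Lambda}$, $i\ge0$. These windows split into six families of disjoint intervals. Hence the number of unstable $r$ for $Y$ has expectation $O(\Lambda/\delta^2)$ on $\G$.

Let $\mathcal U_j$ be the event that some $r$ is unstable for $Y$ and satisfies $|S_r-\mu+(C+C')j|\le\sqrt J\Lambda$. Each unstable $r$ accounts for $O(\sqrt J\Lambda)$ values of $j$. By \eqref{eq:window}, Lemma~\ref{lem:hide} and Lemma~\ref{lem:last}(a),
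\begin{align*}
\Prob[t\text{ is unstable for }\tilde Y]&\le\frac2{J+1}\sum_j\Prob[\mathcal U_j]+\negl\\
&\le2\Prob[\G^c]+O\Big(\frac{\Lambda^2}{\delta^2\sqrt J}\Big)=O(N^{-0.19}).
\end{align*}
Thus $\E[\rho]\le\E[\tau]+\nb P_e+o(1)$.
\end{IEEEproof}

\subsection{The Cost Is Linear in the Logarithm of the Frozen Value}
We cannot compute $H_n$ for an arbitrary set $\T$. However, averaging over $D$ makes it locally linear, which is all we need. Let $I_r=C(r^*-r)+[-3Cb,-2Cb)$, and divide $I_r$ into intervals of length $\beta$, called \emph{slabs}.

\begin{lemma}\label{lem:linear}
There are deterministic functions $\omega_r\ge0$, constant on each slab and zero outside $I_r$, with $\int\omega_r\le\Omega_r$, that have the following property. For all $\mathcal H$-measurable $z_r,z_r'\in[-2\Lambda,2\Lambda]$,
\[
\E\big[H_{t^*}(S_{t^*}-\mu-z_t)-H_{t^*}(S_{t^*}-\mu-z'_t)\big]\ge\sum_r\E\big[\omega_r(S'_{r^*})(z_r-z_r'-\eta)\big]-o(1).
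\]
\end{lemma}
\begin{IEEEproof}
Let $s_r=C(r^*-r)-4Cb$. For $s\ge s_r$,
\[
\nxt(r)\le H_{r^*}(s)\le\nxt(r+6b)+1 .
\]
For the upper bound, stop at $\nxt(r+6b)$ if the exponential term there is at most $e^{-Cb}$, which holds w.o.p., and at $\nb$ otherwise. The measure $\varpi_r=-\mathrm dH_{r^*}$ on $(s_r,\infty)$ therefore has mass at most $\Omega_r$. On $\{t=r\}$, both arguments of $H$ in the lemma exceed $s_r$ w.o.p. At negligible cost, we may thus replace $H_{r^*}(s)$ by $H_{r^*}(\infty)+\varpi_r((s,\infty))$.

Let $\phi_0$ be the centered normal density with variance $\Var(D)$. Uniformly in $d$ and in $z,z'\in[-2\Lambda,2\Lambda]$,
\begin{equation}\label{eq:local}
\Prob[D<d+z]-\Prob[D<d+z']\ge(z-z'-\eta)\phi_0(d)-O(\Lambda^2/j_0).
\end{equation}
For a smooth channel, this follows from the Edgeworth expansion. For the BSC, the local de Moivre--Laplace theorem gives mass $\eta\phi_0(d)+O(\Lambda/j_0)$ to each lattice point within $2\Lambda$ of $d$. An interval of length $y$ contains between $y/\eta-1$ and $y/\eta+1$ lattice points, and \eqref{eq:local} follows for either sign of $z-z'$.

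Define $\omega_r^0(x)=\int\phi_0(s-x)\,\varpi_r(\mathrm ds)$. This function has integral at most $\Omega_r$, supremum $O(\Omega_r/\sqrt{j_0})$, and Lipschitz constant $O(\Omega_r/j_0)$. Write $S_{t^*}-\mu=S'_{t^*}+D$, condition on $\mathcal H$, and integrate \eqref{eq:local} against $\varpi_t$. The left side in the lemma is then at least
\[
\sum_r\E\big[\omega_r^0(S'_{r^*})(z_r-z'_r-\eta);t=r\big]-O(\Lambda^2\E[\Omega_t]/j_0)-\negl ,
\]
and the remainder is $o(1)$ by \eqref{eq:Omega}.

By \eqref{eq:conc}, outside a negligible event, $\{t=r\}$ and $\{S'_{r^*}\in I_r\}$ differ only when $S'_{r^*}$ is within $O(\sqrt b\ln N)$ of an endpoint of $I_r$. That has probability $O(\sqrt{b/N}\ln N)$. Replacing the first event by the second costs $O(\Lambda^3\sqrt{b/j_0})=o(1)$ in total. Finally, let $\omega_r$ be the average of $\omega_r^0$ over each slab. Substituting it costs $O(\Lambda^2b\beta/j_0)=o(1)$.
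\end{IEEEproof}

\subsection{No Code Has Smaller Competing Likelihoods Than a Random Code}
Define $\bar a_n=\Phi((\mu-\tilde A_n)/\sigma)+N^{-0.09}$. Since $|A_n-\tilde A_n|\le2J\ln2$, we have $a_n\le\bar a_n$ surely for large $N$.

\begin{lemma}\label{lem:slab}
There is $c>0$ such that, for every $r$ and all large $N$,
\[
\E\Big[\omega_r(S'_{r^*})\Big(\ln\frac{\tilde Z_{r^*}}{\bar a_{r^*}}-3\delta\Big)\Big]\ge-e^{-c\sqrt{\ln N}}\,\frac{\Omega_r}{\sqrt N}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:slab}.
\end{IEEEproof}

We can now finish the proof of Theorem~\ref{th:core}. Let $z_r'=\ln(\lambda e^{-\eta}\bar a_{r^*})$. Consider the rule that waits until $\min\{t^*,\nb\}$ and then follows the minimizer in $H_{t^*}(S_{t^*}-\mu-z'_t)$. It is a randomized stopping time of the noise, and $a_n\le\bar a_{t^*}$ for $n\ge t^*$. Hence
\begin{align*}
\Psi(\lambda e^{-\eta})&\le\E\big[H_{t^*}(S_{t^*}-\mu-z'_t)\big]\\
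&\le\E\big[H_{t^*}(S_{t^*}-\mu-z_t)\big]+o(1)\\
&\le\E[\tau]+\lambda p_f+\nb P_e+o(1).
\end{align*}
The second inequality follows from Lemmas~\ref{lem:linear} and~\ref{lem:slab} and \eqref{eq:Omega}, because $z_r-z_r'-\eta=\ln(\tilde Z_{r^*}/\bar a_{r^*})-3\delta$. The third is Lemma~\ref{lem:freeze}. This proves Theorem~\ref{th:core}.

\section{Conclusion}\label{sec:conclusion}

For the BI-AWGN channel and other smooth symmetric channels, in the error regime \eqref{eq:regime}, optimizing the decoding times and thresholds of a random code solves the problem of minimum average blocklength. For any $m\ge2$, no other code or decoder saves a nonvanishing amount.

Several questions remain open. Our $o(1)$ terms decay slowly, and we make no numerical claim at short blocklengths. The proof uses $N\epsilon\to0$ to disregard the time saved by abandoning a transmission, so it does not cover a fixed $\epsilon$. For the BSC, the factor $p/(1-p)$ comes only from the lattice term in \eqref{eq:local}, and we do not know whether it can be removed. The binary erasure channel violates \eqref{eq:moments} and is not covered.

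\appendices

\section{Proof of Lemma~\ref{lem:last}}\label{app:last}

In this appendix, $\tau$ is the stopping time before the adjustment. By \eqref{eq:vh},
\begin{equation}\label{eq:early}
\Prob[\tau\le n]\le2\epsilon+\Prob[S_n>\mu-\Lambda].
\end{equation}
Part (a) is immediate if $\nb=n_+$. Otherwise, \eqref{eq:early} gives $\Prob[S_{n_m}\le\mu-\Lambda]\le2\epsilon$. The Berry--Esseen theorem then implies $n_mC-\mu\ge(1-o(1))\sqrt{N\Var(\iota)\ln N}$. Part (a) follows from a second application of that theorem and from \eqref{eq:conc}.

Summing \eqref{eq:early} over $n<N$ and using Chebyshev's inequality gives $\E[(N-\tau)^+]=O(\sqrt N)$. By \eqref{eq:crude}, $\E[(\tau-N)^+]=O(\sqrt N(\ln N)^{1/4})$. By (a) and Markov's inequality, $\Prob[\tau\ge\nb-h]=O((\ln N)^{-1/4})$, which proves (b).

Part (c) is immediate if $\nb=n_+$. So let $n=n_m$ and $\nb=n+h<n_+$, and put
\[
g=\frac1\sigma\,\phi\Big(\frac{\mu-A_n}\sigma\Big),\qquad\gamma=\mu+\ln g .
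\]
W.o.p., $\ln g=-O(\Lambda^2)$. We claim that there are constants $K_1,K_2$, independent of $h$, such that w.o.p.
\begin{equation}\label{eq:LL}
g/K_2\le\Prob[s\le S_{n'}<s+K_1\,|\,L^{n'}]\le K_2g\qquad\text{for }|s-\mu|\le N^{0.3},\ n'\in\{n,\nb\}.
\end{equation}
To see this, tilt the conditional law by $e^{\theta S_{n'}}$, where $\theta=(s-A_{n'})/\Var(S_{n'}|L^{n'})=O(\Lambda/\sqrt N)$. The third derivative of the cumulant generating function is $O(\sum L_k^3)=O(N)$. The tilted law thus has mean $s+O(\Lambda^2)$ and variance $(1+o(1))\sigma^2$, and on the interval the original law has density $\exp(-(\mu-A_n)^2/(2\sigma^2)+o(1))$ with respect to it. By the Berry--Esseen theorem, the tilted probability of the interval is $(K_1/\sqrt{2\pi}+O(1))/\sigma$. This gives \eqref{eq:LL} for large $K_1$.

The same tilting without conditioning shows that $\Prob[s\le S_n<s+K_1]$ is within constant factors of its normal approximation whenever $|s-nC|=O(\sqrt N\Lambda)$. Since $nC\ge\mu$, summing over the intervals below $\mu$ yields
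\begin{equation}\label{eq:mills}
\Prob[S_n\le\mu]\le O(\sqrt N)\,\Prob[\mu\le S_n<\mu+K_1]+\negl\le O(\sqrt N)\,\E[g]+\negl .
\end{equation}

By \eqref{eq:LL}, for $|s-\mu|\le N^{0.2}$,
\[
M\,\Prob[\bar S_{\nb}\ge s|L^{\nb}]=M\,\E[e^{-S_{\nb}};S_{\nb}\ge s|L^{\nb}]\le K_3e^{\gamma-s}.
\]
For larger $s$ the left side is negligible, and for smaller $s$ the right side exceeds one. Let $\Xi$ be an independent unit exponential variable, and put $\Sigma=\ln K_3+\Xi-(S_{\nb}-S_n)$. Then
\[
\rcu(\nb)\le\E[\min\{1,K_3e^{\gamma-S_{\nb}}\}]+\negl=\E[F_n(\gamma+\Sigma)]+\negl .
\]
Again by \eqref{eq:LL}, $F_n(\gamma+y)-F_n(\gamma)\le g\,(K_4+K_4y^+-y^-/K_4)$ for $|y|\le N^{0.2}$. The variable $\Sigma$ is independent of $L^n$, and $|\Sigma|\le N^{0.2}$ w.o.p. Since $\Prob[S_h\le-y]\le e^{-y}$, the mean $\E[\Sigma^+]$ is bounded uniformly in $h$, whereas $\E[\Sigma^-]\ge Ch-O(1)$. For a large constant $h$, therefore,
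\begin{equation}\label{eq:rcu}
\rcu(\nb)\le\E[F_n(\gamma)]-2\E[g]+\negl .
\end{equation}

On the other hand, \eqref{eq:vh} gives $\Prob[\hat W\ne W,S_n\le\gamma]\ge\E[F_n(\gamma)]-\E[g]$. W.o.p., the errors counted by $p_f$ have $S_n>\mu\ge\gamma$. Hence
\[
\epsilon\ge p_f+\E[F_n(\gamma)]-\E[g]-\negl\ge p_f+\rcu(\nb)+\E[g]-\negl .
\]
This proves the first claim of (c). By \eqref{eq:mills} and \eqref{eq:rcu}, $\E[g]\ge c\,\rcu(\nb)/\sqrt N-\negl$. Since $\epsilon\ge N^{-K}$, the second claim follows.

\section{Proof of Lemma~\ref{lem:slab}}\label{app:slab}

The proof rests on the following inequality. Let $T$ flip the coordinates of $\{0,1\}^n$ independently, with probabilities in $(0,1/2)$, and let $\langle\cdot\rangle$ denote the uniform average. For every nonzero $f\ge0$,
\begin{equation}\label{eq:psd}
\langle f/Tf\rangle\le1 .
\end{equation}
Indeed, $T=T_0^2$ for another such operator $T_0$. Jensen's inequality gives $1/Tf\le T_0(1/T_0f)$. Since $T_0$ is symmetric, $\langle f\,T_0(1/T_0f)\rangle=\langle T_0f/T_0f\rangle=1$.

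We will take $f$ to be the output density under the weight $\omega_r$, and show that $R_n$ dominates a mixture of functions $Tf$ of total weight nearly $\bar a_n$.

\textit{1) Reductions.} Write $n=r^*$. We may assume $\omega_r\ne0$, and we put $\omega=\omega_r/\int\omega_r$. Let $\vartheta$ denote any quantity that is $O(e^{-c\sqrt{\ln N}})$ for some $c>0$. Set
\[
x=(\mu-\tilde A_n)/\sigma,\qquad\bar x=(\ln N)^{1/4}.
\]
Let $\Theta$ consist of $\J$ and the true noise on $\J$. It is independent of $\tilde L^n$. Given $(\tilde L^n,\Theta)$, the noise bits $\tilde E^n$ have a product law $P_\Theta$. They are uniform on $\J$, and Bernoulli with parameter $p_k=p(\tilde L_k)$ elsewhere.

Sums and products over $k$ below run over $k\le n$, $k\notin\J$. For a bit vector $\mathbf e$, let $\zeta_k=p_k\tilde L_k$ if $\mathbf e_k=0$, and $\zeta_k=-(1-p_k)\tilde L_k$ if $\mathbf e_k=1$. These are the conditionally centered information densities. With $\xi=\sum\zeta_k/\sigma$, we have
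\[
S_n'=\sigma\xi+\chi,
\]
where $\chi$ is a function of $(\tilde L^n,\Theta)$. W.o.p.,
\[
\chi=-\sigma x+O(J),\quad\max_{k\le n}\tilde L_k\le\ln N,\quad\sum\tilde L_k^3=O(N),\quad\sum p_k(1-p_k)\tilde L_k^2=\sigma^2(1+O(N^{-0.4})).
\]
We assume these conditions. By Markov's inequality, a negligible probability remains negligible given $\tilde L^n$, outside a negligible set of values of $\tilde L^n$, and we discard such sets.

The Berry--Esseen theorem, applied to each slab, gives
\begin{equation}\label{eq:mass}
\E[\omega(S_n')|\tilde L^n,\Theta]=(\phi(x)+O(1/\beta))/\sigma .
\end{equation}
Since $|\ln(\tilde Z_n/\bar a_n)|\le2\Lambda$, both the event $|x|>\bar x$ and the term $3\delta$ contribute at most $\vartheta/\sqrt N$. If $n>N+\bar x\sqrt N$, the unconditional Berry--Esseen theorem gives $\E[\omega(S'_n)]\le\vartheta/\sqrt N$, and the lemma follows. We may therefore assume $n\le N+\bar x\sqrt N$, and fix $\tilde L^n$ with $|x|\le\bar x$.

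\textit{2) The flipping operators.} Let $\kappa_k=\tilde L_k/(2\sinh\tilde L_k)\in(0,1/2]$, with value $1/2$ at zero. For $0<u\le3\bar x$, put $\theta=u/\sigma$, and let $T_u$ flip every coordinate $k\le n$ independently with probability $\theta\kappa_k$. This operator does not depend on $\Theta$. The identity $\kappa_k(1-2p_k)=p_k(1-p_k)\tilde L_k$ gives
\begin{equation}\label{eq:ratio}
\frac{T_uP_\Theta(\mathbf e)}{P_\Theta(\mathbf e)}=\prod(1-\theta\zeta_k).
\end{equation}
For a slab $I$, let $P_\Theta^I$ be the restriction of $P_\Theta$ to $\{S'_n\in I\}$. We claim that
\begin{equation}\label{eq:dom}
\int_0^{3\bar x}\phi(x-u)\,T_uP_\Theta^I\,\mathrm du\lesssim(1+\delta)\frac{\beta\phi(x)}\sigma\,\ind_{\{\xi\ge-5\bar x\}}P_\Theta .
\end{equation}

Let $d_k=-\tilde L_k$ if $\mathbf e_k=0$ and $d_k=\tilde L_k$ if $\mathbf e_k=1$. This is the change of the information density when bit $k$ is flipped. We have $\kappa_ke^{d_k}\le\tilde L_k+1$, and under $P_\Theta$ both $\zeta_k^2$ and $\kappa_ke^{d_k}d_k$ have mean $p_k(1-p_k)\tilde L_k^2$. The bit probabilities under $T_uP_\Theta$ differ from $p_k$ by at most $\theta$. By Bernstein's inequality, $T_uP_\Theta$ therefore gives negligible mass, uniformly in $u$, to the vectors that violate
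\begin{equation}\label{eq:typ}
\sum\zeta_k^2=\sigma^2(1+O(N^{-0.4})),\qquad\sum\kappa_ke^{d_k}d_k=\sigma^2(1+O(N^{-0.4})).
\end{equation}
Fix $\mathbf e$ satisfying \eqref{eq:typ}. Then \eqref{eq:ratio} equals $\exp(-u\xi-u^2/2+O(N^{-0.3}))$.

Given that the flipped vector is $\mathbf e$, the flips are independent, with probabilities
\[
q_k(u)=\frac{\theta\kappa_ke^{d_k}}{1-\theta\zeta_k}.
\]
These increase with $u$. Take independent uniform variables $V_k$ on $[0,1]$, and set $\Gamma(u)=\sum d_k\ind_{\{V_k\le q_k(u)\}}$. The left side of \eqref{eq:dom} at $\mathbf e$ equals
\begin{equation}\label{eq:back}
\E\int_0^{3\bar x}\phi(x-u)\,T_uP_\Theta(\mathbf e)\,\ind_{\{\sigma\xi+\chi+\Gamma(u)\in I\}}\,\mathrm du .
\end{equation}

For $u<u'$ and $y=\sigma(u'-u)$, the increment $\Gamma(u')-\Gamma(u)$ is a sum of independent terms bounded by $\ln N$. By \eqref{eq:typ}, its mean is $y(1+O(N^{-0.4}))$, and its variance is $O(y\ln^3N)$. Apply Bernstein's inequality on a grid of mesh $1/\sigma$, and note that w.o.p. each grid cell contains at most $\Lambda$ jumps. It follows that w.o.p., for all $0\le u<u'\le3\bar x$,
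\[
|\Gamma(u')-\Gamma(u)-y|=O\big(\Lambda^2(1+\sqrt y)\big).
\]
The exceptional event contributes negligible mass when \eqref{eq:back} is summed over $\mathbf e$. Outside it, the set of $u$ at which the indicator in \eqref{eq:back} equals one has diameter at most $(\beta+O(\Lambda^2\sqrt\beta))/\sigma$. On that set, $u=x-\xi+O(N^{-0.1})$. Hence $\xi\ge-5\bar x$, and
\[
\phi(x-u)e^{-u\xi-u^2/2}=\phi(x)e^{u(x-\xi-u)}=\phi(x)(1+O(N^{-0.09})).
\]
Since $\Lambda^2/\sqrt\beta=o(\delta)$, this proves \eqref{eq:dom}.

\textit{3) Domination by the output density.} Define the measure
\[
\alpha(\mathbf e)=\frac\sigma{\phi(x)}\,\E\big[\omega(S'_n);\tilde E^n=\mathbf e\,\big|\,\tilde L^n\big].
\]
Sum \eqref{eq:dom} over the slabs with weights $\omega$, average over $\Theta$, and apply Lemma~\ref{lem:hide}. This bounds $\int\phi(x-u)T_u\alpha\,\mathrm du$, in the sense of $\lesssim$, by $(1+\delta)^2$ times the true law of the noise bits given $L^n=\tilde L^n$, restricted to $S_n\ge\mu-7\bar x\sigma$. On that set $\G$ occurs w.o.p., because $\nb-n\ge c\sqrt{N\ln N}$ by Lemma~\ref{lem:last}(a), and this is much larger than $\bar x\sigma$. Thus
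\[
\int_0^{3\bar x}\phi(x-u)\,T_u\alpha\,\mathrm du\lesssim(1+\delta)^2\,\Prob[E^n\in\cdot\,,\G\,|\,L^n=\tilde L^n].
\]

Now add, modulo $2$, the codeword of an independent equiprobable message. This operation commutes with $T_u$. Let $f$ be the density, with respect to the uniform law, of the image of $\alpha$. We obtain
\[
\int_0^{3\bar x}\phi(x-u)\,T_uf\,\mathrm du\le(1+\delta)^2R_n+\varrho,
\]
where $\varrho\ge0$ and $\langle\varrho\rangle$ is negligible.

Let $\mathcal B=\{\varrho>\delta R_n\}$. Then $\Prob[Y^n\in\mathcal B,\G]\le\E_\Q[\varrho]/\delta$ is negligible. Moreover, $\omega(S'_n)>0$ implies $\tilde S_{\nb}\ge\mu+\sqrt N$ w.o.p. By Lemma~\ref{lem:hide}, the event $\{\tilde Y^n\in\mathcal B,\ \omega(S'_n)>0\}$ is therefore negligible.

\textit{4) Conclusion.} Let $\nu=\int_0^{3\bar x}\phi(x-u)\,\mathrm du=\Phi(x)-\Phi(x-3\bar x)$. Since $|x|\le\bar x$, we have $\bar a_n\le(1+\vartheta)\nu$. Off $\mathcal B$, Jensen's inequality gives
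\[
\frac\nu{R_n}\le\frac{1+4\delta}\nu\int_0^{3\bar x}\frac{\phi(x-u)}{T_uf}\,\mathrm du .
\]
Multiply by $f$, average, and apply \eqref{eq:psd}. Using $1/Z_n\le1/R_n+1/N$ and \eqref{eq:mass}, we get
\[
\E\Big[\omega(S_n')\frac{\bar a_n}{\tilde Z_n};\ \tilde Y^n\notin\mathcal B\,\Big|\,\tilde L^n\Big]\le(1+\vartheta)\frac{\phi(x)}\sigma\le\E[\omega(S'_n)|\tilde L^n]+\frac\vartheta{\sqrt N}.
\]
The lemma now follows from $\ln(\tilde Z_n/\bar a_n)\ge1-\bar a_n/\tilde Z_n$ and $\int\omega_r\le\Omega_r$.

\end{document}
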